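# Prospective ERM: A Short Proof of Strong Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A prospective learner is judged by the long-run loss it incurs after training ends. De Silva et al. (2024) showed that, under a consistency condition and a concentration condition, a form of empirical risk minimization (ERM) approaches the Bayes risk of this problem. Their proof uses three subsequences and two Borel–Cantelli arguments. This paper derives the full theorem at one fixed time, from a chain of three inequalities and one use of Markov's inequality. The observation is that their learner need not be slowed down, and that without the slowdown the classical argument for ERM applies on every sample path. The proof also gives an explicit bound on the excess risk. A separate short argument covers the slowed-down learners, including the original one.

## 1 Introduction

When data drifts, the best predictor can drift with it. Prospective learning [1] models this by drawing data from an arbitrary stochastic process and asking the learner to commit to a predictor for every future time. The main theorem of De Silva et al. [1, Theorem 1] says that a learner called prospective ERM approaches the best achievable risk if two conditions hold. A growing sequence of classes $\mathcal H_t$ must approximate that risk, and an empirical loss must approximate the future loss uniformly over $\mathcal H_t$.

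This paper gives a proof of that theorem which is a few lines long and needs no auxiliary lemma.

**Why should a short proof exist?** The theorem asserts that there is a schedule $i_t$ for which ERM over $\mathcal H_{i_t}$ succeeds at time $t$. The original proof builds a slow schedule, so that certain error probabilities are summable. The objective being minimized then differs from the one in the concentration condition, and only one side of that two-sided condition can be used. Much of the proof goes into replacing the other side.

We take $i_t=t$. Now the two objectives coincide, and both sides are available. Write $\bar\ell_t$ for the future loss, $\hat\ell_t$ for the empirical loss and $\Delta_t$ for their largest gap on $\mathcal H_t$. The empirical minimizer $\hat h$ and any $h\in\mathcal H_t$ satisfy

$$
\bar\ell_t(\hat h)\le \hat\ell_t(\hat h)+\Delta_t\le \hat\ell_t(h)+\Delta_t\le \bar\ell_t(h)+2\Delta_t .
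$$

This is the classical comparison of Vapnik and Chervonenkis [2; 3, Lemma 8.2]. Taking expectations and applying Markov's inequality finishes the proof.

### Contributions

- Section 2 recalls the framework, and Section 3 compares our argument with earlier ones.
- Section 4 states the theorem of [1] under its original hypotheses, together with an explicit bound (Theorem 1). Appendix A.1 contains the entire proof.
- Section 4 also shows that every schedule with $i_t\le t$ and $i_t\to\infty$ works (Theorem 2). This supplement is not needed for Theorem 1.

## 2 The setting of prospective learning

All notions in this section are from [1].

**Data.** Observations form a stochastic process $Z=(Z_t)_{t\in\mathbb N}$ with $Z_t=(X_t,Y_t)\in\mathcal X\times\mathcal Y$. We write $Z_{\le t}=(Z_1,\dots,Z_t)$. Neither independence nor stationarity is assumed.

**Hypotheses and learners.** A hypothesis is a sequence $h=(h_1,h_2,\dots)$ of predictors $h_s:\mathcal X\to\mathcal Y$. We write $h\in\sigma(Z_{\le t})$ if $h$ is chosen as a measurable function of $Z_{\le t}$. A learner makes such a choice at every time $t$.

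**Loss.** Fix a loss $\ell:\mathbb N\times\mathcal Y\times\mathcal Y\to[0,1]$. The average loss on the first $m$ observations and the future loss after time $t$ are

$$
e_m(h)=\frac1m\sum_{s=1}^m\ell(s,h_s(X_s),Y_s),
\qquad
\bar\ell_t(h)=\limsup_{\tau\to\infty}\frac1\tau\sum_{s=t+1}^{t+\tau}\ell(s,h_s(X_s),Y_s).
$$

Both depend on the sample path of $Z$.

**Risk and Bayes risk.** The prospective risk of $h\in\sigma(Z_{\le t})$ and the prospective Bayes risk are

$$
R_t(h)=\mathbb E\big[\bar\ell_t(h)\mid Z_{\le t}\big],
\qquad
R_t^*=\inf_{h\in\sigma(Z_{\le t})}R_t(h).
$$

For a class $\mathcal H$, the expression $\inf_{h\in\mathcal H}R_t(h)$ ranges over those $h\in\sigma(Z_{\le t})$ that take values in $\mathcal H$.

**Conventions.** Infima of conditional expectations are essential infima, that is, greatest lower bounds up to null sets. The proof of Theorem 1 is unchanged if one instead fixes a conditional law of $Z$ given $Z_{\le t}$ and takes infima pointwise. Like the statement in [1], ours presupposes that the quantities inside expectations are measurable and that the empirical minimizer exists and is selected measurably. Any such selection is allowed.

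## 3 How is this proof related to earlier arguments?

**Prospective learning.** The closest work is the original proof [1, Appendix E.2]. It begins with a lemma that constructs near-optimal comparison hypotheses, using two subsequences, the Borel–Cantelli lemma and a re-indexing. A third subsequence, a second Borel–Cantelli argument and another re-indexing produce the schedule. Almost sure convergence is then converted to convergence in probability. Our proof of Theorem 1 has none of these steps.

De Silva et al. point out the analogy between their conditions and those of PAC learning. They also give a finite-sample bound in the special case of independent periodic data [1, Appendix D]. Bai et al. [4] quote the theorem and develop its algorithmic side. A later paper [5] gives an analogue for control, by an argument that again uses a comparison lemma, subsequences and Borel–Cantelli. We know of no earlier proof of the general theorem that dispenses with these.

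**Classical learning theory.** The bound on the excess loss of ERM by twice the uniform deviation is textbook material [2, 3], and we claim no novelty for it. Our contribution is to notice that it proves the whole prospective theorem once $i_t=t$. The future loss is random even given the training data, so we apply the bound before conditioning.

**Learning from general processes.** The construction in [1] builds on Hanneke [6], who estimates a limit superior by a maximum of initial averages. In proving Theorem 2 we reuse the pathwise comparison from the end of the proof in [1]. We also use the fact, noted in [6, Section 1.1], that finitely many initial losses do not affect a long-run average. For almost sure convergence we dominate a sequence by its tail supremum before conditioning, a device familiar from Blackwell and Dubins [7].

## 4 Guarantees for prospective ERM

**Definition 1 (Strong prospective learner [1]).** A learner with outputs $\hat h^{(t)}\in\sigma(Z_{\le t})$ is a strong prospective learner for a family $\mathcal Z$ of processes if, for all $\epsilon,\delta>0$, there is a time $t'(\epsilon,\delta)$ such that

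$$
\mathbb P\big[R_t(\hat h^{(t)})-R_t^*<\epsilon\big]\ge1-\delta
\qquad\text{for all } t>t' \text{ and all } Z\in\mathcal Z .
$$

Given classes $\mathcal H_t\subseteq(\mathcal Y^{\mathcal X})^{\mathbb N}$ and integers $1\le u_t\le t$, define the empirical loss, the uniform deviation and the approximation error by

$$
\hat\ell_t(h)=\max_{u_t\le m\le t}e_m(h),
\qquad
\Delta_t=\sup_{h\in\mathcal H_t}\big|\bar\ell_t(h)-\hat\ell_t(h)\big|,
\qquad
a_t(Z)=\mathbb E\Big[\inf_{h\in\mathcal H_t}R_t(h)-R_t^*\Big].
$$

**Theorem 1 (Strong learnability by prospective ERM).** *Let $\mathcal Z$ be a finite family of stochastic processes. Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$, let $u_t\to\infty$ with $u_t\le t$, and let $\gamma_t\to0$. Suppose that every $Z\in\mathcal Z$ satisfies*

*(a) consistency: $a_t(Z)\to0$;*

*(b) uniform concentration of the limsup: $\mathbb E[\Delta_t]\le\gamma_t$ for all $t$.*

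*Then there is a sequence $i_t$, depending only on $(\gamma_t)$, for which prospective ERM,*

$$
\hat h^{(t)}\in\operatorname*{argmin}_{h\in\mathcal H_{i_t}}\ \max_{u_{i_t}\le m\le t}e_m(h),
\tag{1}
$$

*is a strong prospective learner for $\mathcal Z$. In fact one can take $i_t=t$, and then for every $t$ and every $Z\in\mathcal Z$,*

$$
\mathbb E\big[R_t(\hat h^{(t)})-R_t^*\big]\le a_t(Z)+2\gamma_t .
\tag{2}
$$

The proof is in Appendix A.1. Everything before the last sentence is Theorem 1 of [1]. The last sentence makes the time in Definition 1 explicit: $t'$ can be any time after which $\max_{Z\in\mathcal Z}a_t(Z)+2\gamma_t\le\epsilon\delta$.

**Remark 1 (Which hypotheses does the proof use?).** It uses neither the nesting of the classes nor the condition $u_t\to\infty$. Finiteness of $\mathcal Z$ serves only to give $\sup_{Z\in\mathcal Z}a_t(Z)\to0$, so infinite families with this property are covered too. If (1) is solved only to within an additive error $\eta_t$, the same proof gives (2) with $\eta_t$ added on the right.

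Theorem 1 asks for just one schedule. The next result shows that the particular schedule built in [1] also has a short analysis.

**Theorem 2 (Every schedule works).** *Under the hypotheses of Theorem 1, let $i_t\le t$ be any deterministic sequence of positive integers with $i_t\to\infty$.*

*(i) The learner (1) is a strong prospective learner for $\mathcal Z$.*

*(ii) Let $I=\{i_t:t\in\mathbb N\}$. If $\sum_{n\in I}\gamma_n<\infty$, then $R_t(\hat h^{(t)})-R_t^*\to0$ almost surely for every $Z\in\mathcal Z$.*

The proof is in Appendix A.2. The schedule of [1] has $\sum_{n\in I}\sqrt{\gamma_n}<\infty$, so both parts apply to it. Part (ii) recovers the almost sure convergence that appears as an intermediate step in [1], although it is not part of the theorem stated there.

## 5 Discussion

Given conditions (a) and (b), prospective ERM succeeds for the same reason as ordinary ERM. Its excess risk is at most an approximation error plus twice a uniform deviation. Dependence in the data matters when one verifies the two conditions, which [1, Theorem 2] addresses for countable classes. By (2), any rates for $a_t$ and $\gamma_t$ on a family of processes immediately give a rate for prospective ERM on that family. Finding such rates is a natural next question.

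## A Proofs

### A.1 Proof of Theorem 1

Take $i_t=t$ and fix $Z\in\mathcal Z$ and $t$. Then $\hat h=\hat h^{(t)}$ minimizes $\hat\ell_t$ over $\mathcal H_t$. On every sample path and for every $h\in\mathcal H_t$,

$$
\bar\ell_t(\hat h)\le \hat\ell_t(\hat h)+\Delta_t\le \hat\ell_t(h)+\Delta_t\le \bar\ell_t(h)+2\Delta_t .
$$

Since this holds for all $h$ at once, it holds for any $\mathcal H_t$-valued $h\in\sigma(Z_{\le t})$. Condition on $Z_{\le t}$ and take the infimum over these $h$ to get

$$
R_t(\hat h)\le\inf_{h\in\mathcal H_t}R_t(h)+2\,\mathbb E[\Delta_t\mid Z_{\le t}].
$$

Subtracting $R_t^*$, taking expectations and using (b) gives (2).

Since $\hat h\in\sigma(Z_{\le t})$, we have $R_t(\hat h)-R_t^*\ge0$. Markov's inequality therefore yields

$$
\max_{Z\in\mathcal Z}\ \mathbb P\big[R_t(\hat h)-R_t^*\ge\epsilon\big]
\le\frac{\max_{Z\in\mathcal Z}a_t(Z)+2\gamma_t}{\epsilon}.
$$

The right side tends to zero, by (a), the finiteness of $\mathcal Z$ and $\gamma_t\to0$. $\qquad\blacksquare$

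### A.2 Proof of Theorem 2

Fix $Z\in\mathcal Z$. The average in the definition of $\bar\ell_t(h)$ differs from $e_\tau(h)$ by at most $t/\tau$. Hence, for every $t$, the future loss $\bar\ell_t(h)$ equals $L(h):=\limsup_m e_m(h)$. Put

$$
V_t=L(\hat h^{(t)})-\Delta_{i_t}\in[-1,1],
\qquad
W=\limsup_{t\to\infty}V_t .
$$

**Part (i).** Let $h\in\mathcal H_k$. Once $i_t\ge k$ we have $h\in\mathcal H_{i_t}$, and so on every sample path

$$
V_t\le\max_{u_{i_t}\le m\le i_t}e_m(\hat h^{(t)})
\le\max_{u_{i_t}\le m\le t}e_m(\hat h^{(t)})
\le\sup_{m\ge u_{i_t}}e_m(h).
$$

The three steps use the definition of $\Delta_{i_t}$, the bound $i_t\le t$, and (1). Since $u_{i_t}\to\infty$, the right side tends to $L(h)$. Thus $W\le L(h)$ for all $h\in\mathcal H_k$ at once.

As in A.1, condition on $Z_{\le k}$, take the infimum over $h$, and take expectations. This gives $\mathbb E[W]\le\mathbb E[R_k^*]+a_k(Z)$ for every $k$. Also, $\mathbb E[R_t(\hat h^{(t)})]\le\mathbb E[V_t]+\gamma_{i_t}$ by (b). Fatou's lemma applied to $1-V_t$, followed by (a), now gives

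$$
\limsup_{t\to\infty}\mathbb E\big[R_t(\hat h^{(t)})\big]
\le\mathbb E[W]
\le\liminf_{k\to\infty}\mathbb E[R_k^*].
\tag{3}
$$

So the nonnegative excess risk $R_t(\hat h^{(t)})-R_t^*$ tends to zero in mean. Markov's inequality and the finiteness of $\mathcal Z$ prove (i).

**Part (ii).** By (b), $\sum_{n\in I}\Delta_n$ has finite mean, so $\Delta_{i_t}\to0$ almost surely. Consequently $S_n:=\sup_{t\ge n}L(\hat h^{(t)})$ decreases almost surely to $W$.

Every $h\in\sigma(Z_{\le t})$ is also available at time $t+1$, so

$$
\mathbb E[R_{t+1}^*\mid Z_{\le t}]\le\mathbb E[R_{t+1}(h)\mid Z_{\le t}]=R_t(h).
$$

Taking the infimum over $h$ shows that $R_t^*$ is a supermartingale. Its mean is nonincreasing, so (3) gives $\mathbb E[R_t^*]\ge\mathbb E[W]$ for all $t$. It follows that

$$
M_t=\mathbb E[S_n\mid Z_{\le t}]-R_t^*,\qquad t\ge n,
$$

is a submartingale with $M_t\ge R_t(\hat h^{(t)})-R_t^*\ge0$ and $\mathbb E[M_t]\le\mathbb E[S_n-W]$.

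Doob's maximal inequality [8, Section 14.6] states that a nonnegative submartingale satisfies $\epsilon\,\mathbb P[\sup_tM_t>\epsilon]\le\sup_t\mathbb E[M_t]$ for every $\epsilon>0$. Therefore

$$
\mathbb P\Big[\sup_{t\ge n}\big(R_t(\hat h^{(t)})-R_t^*\big)>\epsilon\Big]
\le\frac{\mathbb E[S_n-W]}{\epsilon}.
$$

By bounded convergence, the right side tends to zero as $n\to\infty$. This proves (ii). $\qquad\blacksquare$
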